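\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\E{\mathbb{E}}
\def\KL{\mathrm{KL}}
\def\g{\,|\,}
\def\d{\,\|\,}

\title{The Price of Microclustering in Sequential Priors for\\ Nonparametric Bayesian Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A prior that assigns observations to clusters one at a time cannot be exchangeable if all of its clusters are to remain small, unless they are all singletons. In this paper, we determine how far from exchangeable it must be. Let $D_N$ be the Kullback-Leibler divergence from the partition of $N$ observations to the nearest exchangeable one. We prove that Kingman's dichotomy between singletons and clusters of linear size persists whenever $\sum_N D_N^{1/2}N^{-3/2}<\infty$, and that no weaker growth condition suffices. The threshold for microclustering is therefore near $N/\log^2N$. For priors with $O(N^\beta)$ clusters of size $O(N^{1-\alpha})$, we find the optimal constant at this scale, $2\pi^2/\log^2(\beta/\alpha)$, and a prior that attains it. When cluster sizes share a single scale, the cost is at least linear, and we give its exact minimum for every limiting size distribution. The uniform process costs $1-\log 2$ nats per observation, and no prior with the same limiting cluster sizes costs less.
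\end{abstract}

\section{Introduction}
\label{introduction}

Most priors used for nonparametric Bayesian clustering are both \emph{exchangeable}, so that the order of the observations is irrelevant, and \emph{projective}, so that they can be specified by predictive probabilities. By the theorem of \citet{Kin78}, these two properties force every cluster either to remain a singleton or to absorb a positive fraction of the data. This is a poor description of many applications. \citet{Wal10} studied one way out, the uniform process of \citet{Qin03} and \citet{JenLiu08}, which produces many clusters of comparable size and gives up exchangeability. They asked what this sacrifice costs, and found on a document collection that prior probabilities varied little between orderings. \citet{Mil15} and \citet{Zan16} later isolated the \emph{microclustering property}, that the largest cluster holds a vanishing fraction of the data, and observed that any nontrivial model with this property must abandon exchangeability or projectivity. Both options have since been developed: see \citet{DiB21} for the first and \citet{Bet22} for the second. \citet{LeeSan22} established a related obstruction to balanced cluster sizes for Gibbs-type priors.

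These impossibility results assume exact exchangeability. They do not say whether microclustering is compatible with a negligible dependence on order, or whether the dependence in existing models could be removed by better design. Other work near this question is also concerned with exact symmetries. \citet{Pit95} and \citet{Gne26} obtain cluster frequencies under partial exchangeability and under stationarity. Finite de Finetti theorems \citep{DiaFre80,GavKon21} start from an exactly exchangeable finite sample and approximate it by a projective model. We know of no earlier result that bounds the distance from exchangeability of all projective microclustering priors.

In this paper, we measure that distance by a Kullback-Leibler divergence $D_N$ (section~\ref{priors}) and minimize it over all projective priors, with no assumption on the form of their predictive probabilities. We first prove a stability version of Kingman's dichotomy, with an exact integral test for the amount of order dependence that microclustering requires (section~\ref{threshold}). The required amount is nearly linear in $N$, but not linear: there are microclustering priors whose cost per observation tends to zero. We then find the optimal constant when clusters are polynomially small (section~\ref{polynomial}), and the optimal cost per observation when they are balanced or of bounded size (section~\ref{balanced}). Every lower bound is matched by an explicit prior. Finally, we compute the cost of the uniform process and show that it is optimal for the cluster sizes that it produces (section~\ref{uniform}). Complete proofs are in the supplementary materials that follow the discussion.

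\section{Order Dependence of Clustering Priors}
\label{priors}

A \emph{sequential prior} is the law of a random partition of $\{1,2,\ldots\}$. Every system of predictive probabilities defines one, as does every projective family. We write $\Pi_N$ for the partition of $[N]=\{1,\ldots,N\}$ and $P_N$ for its law. It has $K_N$ clusters, of which $H_{M,N}$ have size $M$, and its largest cluster has size $M^*_N$. The prior is \emph{microclustering} if $M_N^*/N\to0$ in probability, and \emph{trivial} if $H_{1,N}/N\to1$ in probability. We often describe a prior through labels $c_1,c_2,\ldots$, with two observations in the same cluster when their labels agree. Logarithms are natural, $\Rightarrow$ denotes convergence in distribution, and $\KL(X\d Y)$ is the divergence between the laws of $X$ and $Y$.

\subsection{Distance from Exchangeability}

We define
\begin{equation}
D_N=\min\{\KL(P_N\d Q):\ Q\text{ is an exchangeable law on partitions of }[N]\}.
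\end{equation}
The competitor $Q$ may depend on $N$ and need not be projective. Let $\bar P_N$ be the law of $\sigma\Pi_N$, where $\sigma$ is an independent uniform permutation of $[N]$. Every exchangeable $Q$ satisfies $\KL(P_N\d Q)=\KL(P_N\d\bar P_N)+\KL(\bar P_N\d Q)$, so the minimum is attained at $\bar P_N$. It follows that $D_N$ is convex in $P_N$ and at most $\log N!$. Divergence to a symmetrization is a familiar measure of asymmetry in other fields \citep{Gou09}.

For clustering, $D_N$ has three direct meanings. It is the mutual information between $\sigma$ and $\sigma\Pi_N$, that is, the amount that a shuffled partition reveals about the order of arrival. It is the expected log loss incurred by replacing the prior with the best exchangeable one. Finally, if the same likelihood is combined with $P_N$ and with $\bar P_N$, the chain rule splits $D_N$ into the divergence between the two marginal laws of the data and the expected divergence between the two posteriors.

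\subsection{Cluster Sizes}

Let $S_N$ be the size of the cluster of $\Pi_N$ containing a uniformly chosen observation, and let $R_N$ be the size of the cluster of $\Pi_N$ containing observation $N$. Both laws are determined by the expected cluster counts:
\begin{equation}
P(S_N=M)=\frac MN\,\E H_{M,N},\qquad
P(R_N=M)=\sum_{j\ge M}\bigl(\E H_{j,N}-\E H_{j,N-1}\bigr).
\end{equation}
They coincide under exchangeability. Our sharp lower bounds rest on the fact that any discrepancy between them is paid for at every step.

\begin{lemma}\label{lower}
For every sequential prior and every $N\ge1$, with $D_0=0$,
\[
D_N-D_{N-1}\ \ge\ \KL(R_N\d S_N).
\]
\end{lemma}

In particular, $D_N$ is nondecreasing. In our constructions below, $t_1,t_2,\ldots$ are independent, $t_n$ is uniform on $(n-1,n)$, and they are independent of all other random variables used.

\section{Asymptotic Behavior}
\label{asymptotics}

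In this section, we impose successively stronger requirements on cluster sizes and determine the least order dependence compatible with each.

\subsection{The Threshold for Microclustering}
\label{threshold}

Number the clusters in order of appearance, and let $N_k(n)$ be the size of cluster $k$ after $n$ observations, or zero if it has not appeared.

\begin{theorem}\label{thm1}
(a) Suppose that a sequential prior satisfies
\begin{equation}\label{test}
\sum_{N\ge1}\frac{D_N^{1/2}}{N^{3/2}}<\infty.
\end{equation}
Then almost surely there are $p_1,p_2,\ldots\ge0$ such that, as $n\to\infty$,
\[
\sup_k\Bigl|\frac{N_k(n)}{n}-p_k\Bigr|\to0
\qquad\text{and}\qquad
\frac{H_{1,n}}{n}\to1-\sum_kp_k .
\]
In particular, if the prior is microclustering, then it is trivial.

(b) Let $d_N\ge0$ be nondecreasing, with $\sum_Nd_N^{1/2}N^{-3/2}=\infty$. Then some sequential prior has $D_N\le d_N$ for all $N$ and, almost surely, $M_N^*=o(N)$ and $K_N=O(\log^2N)$.
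\end{theorem}

Thus, for a nondecreasing budget $d_N$, a nontrivial microclustering prior with $D_N\le d_N$ exists \emph{if and only if} $\sum_Nd_N^{1/2}N^{-3/2}$ diverges. A budget of order $N/\log^2N$ is enough. A budget of order $N/(\log N)^{2+\epsilon}$ is not, and under such a budget all but a vanishing fraction of the observations are singletons or belong to clusters of linear size. The classical dichotomy is the case $D_N\equiv0$.

\subsection{Polynomially Small Clusters}
\label{polynomial}

At the threshold scale, the cost is governed by the exponent $\zeta_N\in[0,1]$ defined by $S_N=N^{1-\zeta_N}$. For a real random variable $Y$, let $I(Y)=\int f'^2/f$ if $Y$ has an absolutely continuous density $f$, and $I(Y)=\infty$ otherwise. This is the Fisher information for location. Given a random variable $Z\in(0,1]$ with independent copies $Z_n$, we call the prior with labels
\begin{equation}\label{exponent}
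c_n=\bigl\lceil (t_n+e)^{Z_n}\bigr\rceil
\end{equation}
the \emph{exponent process}. Write
\[
\Lambda=\limsup_{N\to\infty}\frac{\log^2N}{N}\,D_N .
\]

\begin{theorem}\label{thm2}
(a) Every sequential prior with $\E K_N=o(N)$ and $\zeta_N\Rightarrow Z\in(0,1]$ has $\Lambda\ge\frac12I(\log Z)$. If $I(\log Z)<\infty$, the exponent process satisfies both hypotheses and attains equality.

(b) Let $0<\alpha<\beta\le1$. Among all sequential priors with $M_N^*=O_P(N^{1-\alpha})$, $K_N=O_P(N^\beta)$ and $\E K_N=o(N)$,
\begin{equation}\label{constant}
\min\Lambda=\frac{2\pi^2}{\ell^2},\qquad \ell=\log(\beta/\alpha).
\end{equation}
The minimum is attained by the exponent process in which $\log Z$ has density $(2/\ell)\sin^2\{\pi(y-\log\alpha)/\ell\}$ on $[\log\alpha,\log\beta]$.
\end{theorem}

Part (b) does not assume that $\zeta_N$ converges. The density that appears there is the classical minimizer of Fisher information on an interval \citep[see][]{Bic81}. The condition $\E K_N=o(N)$ is automatic when $\beta<1$; when $\beta=1$ it excludes priors such as the partition into singletons.

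The upper limit in $\Lambda$ cannot be replaced by a lower limit, because a prior can make all of its changes at rare times. For example, take $n_j\approx n_{j-1}^{\beta/\alpha}$ and draw labels uniformly from about $n_j^\alpha$ values when $n_{j-1}<n\le n_j$. Comparison with independent labels of the last kind gives $D_{n_j}=O(n_j^{\alpha/\beta}\log n_j)$.

\subsection{Balanced and Bounded Clusters}
\label{balanced}

The constant (\ref{constant}) diverges as the range of exponents shrinks. We now turn to the limiting situation, in which typical clusters have sizes of a single order. Let $U$ be uniform on $(0,1)$, and let $V_\gamma$ equal $1$ with probability $\gamma$ and be uniform on $(0,1)$ otherwise. Both are independent of the variable $S$ below.

\begin{theorem}\label{thm3}
(a) Let $0<\gamma<1$, let $S$ be any random variable in $(0,\infty)$, and put
\begin{equation}\label{price}
C=\KL(V_\gamma S\d S).
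\end{equation}
Every sequential prior with $S_N/N^\gamma\Rightarrow S$ has $\liminf D_N/N\ge C$. Some prior with this limit has $D_N\le CN$ for all $N$.

(b) Let $S$ be any positive integer random variable, and put $C=\KL(\lceil US\rceil\d S)$. Every sequential prior with $S_N\Rightarrow S$ has $\liminf D_N/N\ge C$. If $C<\infty$, some prior with this limit has $D_N/N\to C$.
\end{theorem}

The constant is strictly positive, except when $S\equiv1$ in part (b). It is infinite when $S$ is constant in part (a), so clusters of asymptotically equal size $N^\gamma$ have superlinear cost. Part (b) is the regime of entity resolution. For instance, if cluster sizes are geometric with mean two, then $P(S=M)=M2^{-M-1}$, and the least possible cost is $\sum_M2^{-M}\log(2/M)\approx0.185$ nats per record.

\subsection{Summary of Asymptotic Results}

The results above are collected in the following table. The second line refers to an upper limit, and the last two to true limits.
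\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{ll}
\hline
Requirement on the clusters & Least order dependence\\
\hline
Nontrivial microclustering & $\sum_ND_N^{1/2}N^{-3/2}=\infty$\\
$O(N^\beta)$ clusters of size $O(N^{1-\alpha})$ & $2\pi^2N/\{\log^2(\beta/\alpha)\log^2N\}$\\
$S_N/N^\gamma\Rightarrow S$ & $N\,\KL(V_\gamma S\d S)$\\
$S_N\Rightarrow S$ & $N\,\KL(\lceil US\rceil\d S)$\\
\hline
\end{tabular}
\end{center}
Small clusters alone are compatible with a vanishing cost per observation. The cost stays bounded away from zero when the clusters must also be of comparable size.

\section{The Uniform Process}
\label{uniform}

Under the uniform process with parameter $\theta>0$, an observation that finds $K$ clusters joins each of them with probability $1/(K+\theta)$ and starts a new one with probability $\theta/(K+\theta)$. \citet{Wal10} showed that $\E K_N\sim\sqrt{2\theta N}$ and conjectured a flat distribution of cluster sizes. On the scale $\sqrt N$, a flat distribution corresponds to the limit of $S_N$ given below.

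\begin{theorem}\label{thm4}
Under the uniform process, $S_N/\sqrt N\Rightarrow\sqrt{2/\theta}\,W$, where $W$ has density $2w$ on $(0,1)$, and
\begin{equation}
\frac{D_N}{N}\to1-\log2 .
\end{equation}
Every sequential prior with the same limit of $S_N/\sqrt N$ has $\liminf D_N/N\ge1-\log2$.
\end{theorem}

The cost does not depend on $\theta$, and no other predictive rule can reduce it to first order while keeping these cluster sizes. By Jensen's inequality,
\[
\E\bigl[\log P_N(\Pi_N)-\log P_N(\sigma\Pi_N)\bigr]\ge D_N ,
\]
so shuffling a large draw from the uniform process lowers its log probability by more than $0.3$ nats per observation on average. This is consistent with the experiment of \citet{Wal10}. Their statistic compares random orderings with one another, whereas $D_N$ compares them with the order in which the partition was generated.

\section{Discussion}
\label{discussion}

The conflict between exchangeability and small clusters is not an artifact of insisting on exact symmetry. It persists up to an order dependence of nearly $N/\log^2N$ nats, and it can be resolved at that level. We have located the threshold exactly and found the optimal priors beyond it. The exponent process achieves polynomially small clusters at a vanishing cost per observation by spreading cluster sizes over many orders of magnitude. Priors that keep sizes on a single scale must pay a fixed amount per observation, and the uniform process pays the least amount possible for its size distribution.

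Our results concern the prior. The upper bounds limit the expected effect of order on the posterior under any likelihood, for data drawn from the model. The lower bounds apply to the sum of the effects on the marginal likelihood and on the posterior, and how that sum is divided depends on the likelihood. Lemma~\ref{lower} holds at every sample size, but we have not assessed how quickly the optimal constants are approached.

\appendix
\section*{Supplementary Materials}

We use the chain rule, data processing inequality, joint convexity and weak lower semicontinuity of the divergence, together with the variational inequality
\begin{equation}\label{DV}
\KL(X\d Y)\ge\E h(X)-\log\E e^{h(Y)}\qquad(h\text{ bounded}).
\end{equation}
Throughout, $J$ is uniform on $[N]$, and $T,U,U'$ are uniform on $(0,1)$. They are independent of each other and of the other variables in any expression where they occur.

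\section{Two General Bounds}

\begin{proof}[Proof of Lemma~\ref{lower}]
Let $\lambda$ be the multiset of cluster sizes of $\Pi_N$, and let $Q_\lambda$ be uniform on the partitions with these sizes. Then $D_N=\E\,\KL(P_N(\cdot\g\lambda)\d Q_\lambda)$. Apply the chain rule, revealing $R_N$ first. Under $Q_\lambda$, the variable $R_N$ is a size-biased pick from $\lambda$, and averaging this law over $\lambda$ gives the law of $S_N$. By convexity, the first term of the chain rule is at least $\KL(R_N\d S_N)$. The second term is
\[
\E\,\KL\bigl(P_N(\cdot\g\lambda,R_N)\d Q_\lambda(\cdot\g R_N)\bigr).
\]
The law $Q_\lambda(\cdot\g R_N)$ is invariant under permutations of $[N-1]$. Restricting to $[N-1]$ and averaging over $(\lambda,R_N)$ therefore bounds this term below by $\KL(P_{N-1}\d Q)$ for some exchangeable $Q$, and hence by $D_{N-1}$.
\end{proof}

The next lemma is the corresponding upper bound for priors with independent labels.

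\begin{lemma}\label{upper}
Let $(q_t)_{t>0}$ be jointly measurable probability densities on $\mathbb R$, and let $\bar q_t=t^{-1}\int_0^tq_s\,ds$. Suppose that $\xi_1,\xi_2,\ldots$ are independent, that $\xi_n$ has density $\int_{n-1}^nq_t\,dt$, and that $c_n$ is a fixed function of $\xi_n$. Then
\[
D_N\le\int_0^N\KL(q_t\d\bar q_t)\,dt .
\]
\end{lemma}

\begin{proof}
Independent draws from $\bar q_N$ induce an exchangeable partition. Data processing and convexity give $D_N\le\int_0^N\KL(q_t\d\bar q_N)\,dt$. Let $(\tau,\xi)$ have density $q_t(x)/N$ on $(0,N)\times\mathbb R$. The variable $F=\tau\bar q_\tau(\xi)/\{N\bar q_N(\xi)\}$ is the conditional distribution function of $\tau$ given $\xi$, evaluated at $\tau$. Thus $F$ and $\tau/N$ are both uniform, and
\[
\log\{\bar q_\tau(\xi)/\bar q_N(\xi)\}=\log F-\log(\tau/N)
\]
is integrable with mean zero. Hence $\int_0^N\KL(q_t\d\bar q_N)\,dt=\int_0^N\KL(q_t\d\bar q_t)\,dt$.
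\end{proof}

\section{Proof of Theorem~\ref{thm1}}

For any nondecreasing $d_N\ge0$, the series $\sum_Nd_N^{1/2}N^{-3/2}$ and $\sum_j(d_{2^j}/2^j)^{1/2}$ converge or diverge together.

\subsection{Convergence of the Series}

We use the martingale inequality of \citet{Mau79}: if $\sigma$ is a uniform permutation of $[L]$ and $F(\sigma)$ changes by at most $c$ under any transposition, then $\E e^{t(F-\E F)}\le e^{t^2Lc^2/2}$ for all real $t$.

Let $L\ge2$ be a power of two and $\pi$ a partition of $[L]$. For $r\le n\le L$, let $A_{r,n}(\pi)$ be the mean fraction of the $r$ points that are singletons when $\pi$ is restricted to a uniformly random $r$-subset of $[n]$. Let $\Delta(\pi)$ be the largest absolute value of the differences
\[
\frac{|B\cap[n]|}{n}-\frac{|B|}{L},\qquad A_{r,n}(\pi)-A_{r,L}(\pi),
\]
over clusters $B\in\pi$, $L/2\le n\le L$ and $1\le r\le n$. There are at most $2L^2$ of them.

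Fix $\pi$ and relabel it by a uniform $\sigma$. Each difference becomes a function of $\sigma$ with mean zero. A transposition replaces at most one of the first $n$ points, so it changes a difference of the first kind by at most $1/n$. The replaced point lies in the random $r$-subset with probability $r/n$, and replacing one point changes the number of singletons by at most two. A difference of the second kind therefore changes by at most $2/n\le4/L$. Consequently $\E e^{t\Delta}\le4L^2e^{8t^2/L}$ under $\bar P_L$. Applying (\ref{DV}) and optimizing over $t>0$ gives
\[
\E\Delta(\Pi_L)\le\Bigl(\frac{32\{D_L+\log(4L^2)\}}{L}\Bigr)^{1/2}.
\]
Under (\ref{test}) this is summable over powers of two. Hence $\rho_j=\sum_{i>j}\Delta(\Pi_{2^i})\to0$ almost surely.

Let $2^j\le n\le2^{j+1}$, and let $L\ge2^{j+1}$ be a power of two. Telescoping gives
\begin{equation}\label{tele}
\sup_k\Bigl|\frac{N_k(n)}n-\frac{N_k(L)}L\Bigr|\le\rho_j,\qquad
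\Bigl|\frac{H_{1,n}}n-A_{n,L}(\Pi_L)\Bigr|\le\rho_j ,
\end{equation}
since $A_{n,n}=H_{1,n}/n$. The first inequality proves uniform convergence to limits $p_k$, and $\sum_kp_k\le1$ by Fatou's lemma.

Put $g_n(x)=x\{1-(1-x)^{n-1}\}$. Comparing sampling with and without replacement shows that
\[
A_{n,L}(\Pi_L)=1-\sum_kg_n\bigl(N_k(L)/L\bigr)+O(n^2/L).
\]
Since $0\le g_n'(x)\le2nx$, the sum differs from $\sum_kg_n(p_k)$ by at most $4n\sup_k|N_k(L)/L-p_k|$. Letting $L\to\infty$ in (\ref{tele}) yields $|H_{1,n}/n-1+\sum_kg_n(p_k)|\le\rho_j$. As $n\to\infty$, the sum $\sum_kg_n(p_k)$ increases to $\sum_kp_k$, which proves the second limit. Microclustering forces every $p_k$ to vanish, and then $H_{1,n}/n\to1$. This proves part (a).

\subsection{Divergence of the Series}

For $k\ge1$ and $n\ge1$, let
\[
\delta_k=\min\Bigl\{1,\tfrac12\,2^{-k/2}(d_{2^k}-d_{2^{k-1}})^{1/2}\Bigr\},\qquad
u_n=\sum_{k:\,2^k<n}\delta_k .
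\]
We have $d_{2^j}^{1/2}\le d_1^{1/2}+\sum_{k\le j}(d_{2^k}-d_{2^{k-1}})^{1/2}$. Multiplying by $2^{-j/2}$ and summing over $j$ shows that $\sum_k\delta_k=\infty$. Thus $u_n\to\infty$, while $u_n\le\log_2n$.

Let $c_n=\lceil\xi_n^2\rceil$, where the $\xi_n$ are independent normal variables with means $u_n$ and variance one. Compare them with independent normal variables of common mean $u_N$. With $k,l$ ranging over positive integers such that $2^k,2^l<N$,
\[
D_N\le\frac12\sum_{n\le N}(u_N-u_n)^2
=\frac12\sum_{k,l}\delta_k\delta_l2^{\min(k,l)}
\le3\sum_k2^k\delta_k^2\le d_N .
\]
The second inequality uses $2^{\min(k,l)}=2^{k/2}2^{l/2}2^{-|k-l|/2}$ and $\sum_{i\in\mathbb Z}2^{-|i|/2}<6$.

Gaussian tail bounds give $K_N\le\max_{n\le N}c_n=O(\log^2N)$ almost surely. The set $\{x:\lceil x^2\rceil=k\}$ has length tending to zero as $k\to\infty$, and $u_n\to\infty$, so $\max_kP(c_n=k)\to0$. The expected count of each label is therefore $o(N)$, uniformly in the label. Hoeffding's inequality, a union bound over labels $k\le N$ and the Borel-Cantelli lemma give $M_N^*=o(N)$ almost surely. This proves part (b).\qed

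\section{Proof of Theorem~\ref{thm2}}

\subsection{Lower Bounds}

We show that if $\E K_N=o(N)$, then for every smooth compactly supported $\chi:\mathbb R\to\mathbb R$,
\begin{equation}\label{dual}
\Lambda\ \ge\ \lambda:=\liminf_{n\to\infty}\E\bigl[(\chi'-\tfrac12\chi^2)(\log\zeta_n)\bigr],
\end{equation}
where functions of compact support are given the value zero at $-\infty$.

For real $t\ge3$ and $m\ge1$, put
\[
\varphi(t,m)=\chi\Bigl(\log\Bigl(1-\frac{\log m}{\log t}\Bigr)\Bigr),
\]
with $\varphi=0$ when $m\ge t$. This is a smooth compactly supported function of $\log m/\log t$. Hence $t^im^j\partial_t^i\partial_m^j\varphi=O(1/\log t)$ uniformly, for $1\le i+j\le2$. Direct differentiation gives
\begin{equation}\label{euler}
(t\partial_t+m\partial_m)\varphi=-\frac1{\log t}\,\chi'\Bigl(\log\Bigl(1-\frac{\log m}{\log t}\Bigr)\Bigr).
\end{equation}

For $n\ge4$, let $a_n=\E\varphi(n,S_n)$ and
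\[
g_n(m)=m\varphi(n-1,m)-(m-1)\varphi(n-1,m-1),
\]
where the second term is zero for $m=1$. The arrival of observation $n$ increases the sum of $|B|\varphi(n-1,|B|)$ over clusters $B$ by $g_n(R_n)$. Therefore
\[
\E g_n(R_n)=n\,\E\varphi(n-1,S_n)-(n-1)a_{n-1}.
\]
Taylor's theorem gives, uniformly for $1\le m\le n$,
\begin{align*}
g_n(m)&=\varphi(n-1,m)+m\partial_m\varphi(n,m)+O\bigl(1/(m\log n)\bigr),\\
(n-1)\{\varphi(n,m)-\varphi(n-1,m)\}&=n\partial_t\varphi(n,m)+O\bigl(1/(n\log n)\bigr).
\end{align*}
Since $\E(1/S_n)=\E K_n/n\to0$, these identities and (\ref{euler}) imply
\[
\E g_n(R_n)-\E g_n(S_n)=(n-1)(a_n-a_{n-1})+\frac{\E\chi'(\log\zeta_n)+o(1)}{\log n}.
\]
Moreover, $g_n(S_n)=\chi(\log\zeta_n)+O(1/\log n)$. Apply Lemma~\ref{lower}, and then (\ref{DV}) with $h=g_n/\log n$, using $\log x\le x-1$ and expanding the exponential to second order. We obtain
\[
D_n-D_{n-1}\ge\frac{n-1}{\log n}(a_n-a_{n-1})+\frac{\lambda-o(1)}{\log^2n}.
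\]
Multiply by $w_n=\log n/(n-1)$ and sum. The $a_n$ are bounded, so
\[
\sum_{n=4}^Nw_n(D_n-D_{n-1})\ge(\lambda-o(1))\log\log N .
\]
Suppose that $\Lambda<\infty$. Then $w_ND_N\to0$, and $w_n-w_{n+1}\sim\log n/n^2$. Summation by parts bounds the left side by $(\Lambda+o(1))\log\log N$, which proves (\ref{dual}).

For part (a), we use the variational characterization of Fisher information \citep[Definition~4.1 and Theorem~4.2]{Hub81}: for every real random variable $Y$, $I(Y)$ is the supremum of $\{\E\chi'(Y)\}^2/\E\chi^2(Y)$ over compactly supported $C^1$ functions with nonzero denominator. Rescaling and smoothing $\chi$ give $\frac12I(Y)=\sup_\chi\E(\chi'-\frac12\chi^2)(Y)$ over the functions allowed in (\ref{dual}). Taking $Y=\log Z$ proves the lower bound.

For part (b), the bound on $M_N^*$ gives $\zeta_N\ge\alpha-o_P(1)$. Since $P(S_N\le x\g\Pi_N)\le xK_N/N$, the bound on $K_N$ gives $\zeta_N\le\beta+o_P(1)$. Let $y_0$ be the midpoint of $[\log\alpha,\log\beta]$, and let $0<\omega<\pi/\ell$. Choose $\chi$ to equal $2\omega\tan\{\omega(y-y_0)\}$ on a neighborhood of this interval. On that neighborhood $\chi'-\frac12\chi^2=2\omega^2$, so (\ref{dual}) gives $\Lambda\ge2\omega^2$. Now let $\omega\uparrow\pi/\ell$.

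\subsection{Order Dependence of the Exponent Process}

The following estimate is of the same type as the weak-signal expansions of mutual information in \citet{Pre93}. We prove the version that we need.

Suppose that $I=I(\log Z)<\infty$, and let $f$ be the density of $\log Z$. It is bounded and continuous, since $\int|f'|\le I^{1/2}$. Let $w=f'^2/f$, with $w=0$ where $f=0$; note that $f'=0$ almost everywhere on that set. Put $u(t)=\log\log(t+e)$ and $v(t)=tu'(t)$. Then $0\le v\le1$ and $v(t)\sim1/\log t$. The exponent process is of the form in Lemma~\ref{upper}, with $q_t(y)=f(y-u(t))$ and $c_n=\lceil\exp(\exp\xi_n)\rceil$.

Integration by parts in $s$ gives $q_t(y)-\bar q_t(y)=-t^{-1}\int_0^tv(s)f'(y-u(s))\,ds$. Set $f_t(y)=\bar q_t(y+u(t))$. By the Cauchy-Schwarz inequality,
\begin{equation}\label{CS}
(f-f_t)^2\le f_tw_t,\qquad
w_t(y)=\int_0^1v(tx)^2\,w\bigl(y+u(t)-u(tx)\bigr)\,dx .
\end{equation}
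For fixed $x$, we have $u(t)-u(tx)\to0$ as $t\to\infty$, so $f_t\to f$ pointwise. Also $\{v(tx)\log t\}^2\to1$ in $L^1(dx)$: it converges pointwise, is at most $4$ for $x\ge t^{-1/2}$, and is at most $\log^2t$ elsewhere. Continuity of translation in $L^1$ now gives $(\log^2t)\,w_t\to w$ in $L^1$.

The function $\psi(x)=(x\log x-x+1)/(x-1)^2$ extends continuously to $[0,\infty)$, with $0\le\psi\le1$ and $\psi(1)=\frac12$. By (\ref{CS}),
\[
\KL(q_t\d\bar q_t)=\int_{f_t>0}\frac{(f-f_t)^2}{f_t}\,\psi(f/f_t)\le\int_{f_t>0} w_t\,\psi(f/f_t).
\]
This is at most $I$ for every $t$. By dominated convergence, it is at most $(I/2+o(1))/\log^2t$ as $t\to\infty$. Lemma~\ref{upper} gives $\Lambda\le I/2$.

\subsection{Cluster Sizes of the Exponent Process}

Let $n_k$ be the number of the first $N$ labels equal to $k$, and let $\mu_k=\E n_k$. Only labels $k\le N+3$ occur. Because $f$ is bounded, there is a constant $C$ with $P(\lceil(t+e)^Z\rceil=k)\le C/k$ for all $t>0$ and $k\ge1$. Thus $\mu_k\le CN/k$. Take $S_N=n_{c_J}$. Then
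\[
\E\frac{S_Nc_J}{N}\le\frac1{N^2}\sum_kk(\mu_k+\mu_k^2)=O(1),\qquad
\E\frac{N}{S_Nc_J}\le\sum_{k\le N+3}\frac1k=O(\log N).
\]
It follows that $\zeta_N=\log c_J/\log N+o_P(1)\Rightarrow Z$. Since $Z<1$ almost surely, $S_N\to\infty$ in probability, and so $\E K_N=o(N)$. This completes part (a).

The density in part (b) has Fisher information $4\int\{(\sqrt f)'\}^2=4\pi^2/\ell^2$. Since $Z\le\beta$, we have $K_N\le(N+e)^\beta+1$. Since $Z\ge\alpha$, label $k$ can only be used when $t_n\le k^{1/\alpha}$. Hence $\mu_k\le C\min(N,k^{1/\alpha})/k\le CN^{1-\alpha}$. A Chernoff bound and a union bound over labels give $M_N^*=O_P(N^{1-\alpha})$. This completes part (b).\qed

\section{Proof of Theorem~\ref{thm3}}

For $0<\gamma<1$,
\begin{equation}\label{mellin}
T^\gamma V_\gamma\ \text{ is uniform on }(0,1),
\end{equation}
because its $s$th moment is $(1+\gamma s)^{-1}\{\gamma+(1-\gamma)/(1+s)\}=1/(1+s)$.

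\subsection{Lower Bounds}

Summing Lemma~\ref{lower} gives
\begin{equation}\label{joint}
\frac{D_N}N\ge\KL\bigl((J/N,R_J/N^\gamma)\d(J/N,S_J/N^\gamma)\bigr).
\end{equation}
In part (a), the second pair converges in distribution to $(T,T^\gamma S)$. A cluster of size $M$ in $\Pi_n$ contributes each of $1,\ldots,M$ exactly once to the list $R_1,\ldots,R_n$. A uniformly chosen entry of that list therefore has the law of $\lceil US_n\rceil$. Taking $n=\lfloor tN\rfloor$ gives, for $0<t\le1$ and $x>0$,
\[
P(J/N\le t,\ R_J/N^\gamma\le x)\to t\,P(t^\gamma US\le x)=P(T\le t,\ T^\gamma V_\gamma S\le x),
\]
where the equality follows from (\ref{mellin}). So the first pair converges to $(T,T^\gamma V_\gamma S)$. The divergence between the two limits is $\KL(V_\gamma S\d S)$, and lower semicontinuity proves the bound.

In part (b), use (\ref{joint}) with $\gamma=0$. The same argument gives the limits $(T,\lceil US\rceil)$ and $(T,S)$.

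\subsection{An Optimal Prior for Growing Clusters}

Let $\eta=1-\gamma$. The function $G(x)=\E[S^{-1};S>x]$, $x>0$, is the density of $US$. Let $X(y)$ be the length of $\{x>0:G(x)>y\}$, for $y>0$. The pair $(US,U'G(US))$ is uniform on the region under the graph of $G$. Its second coordinate, which we call $\xi$, thus has the nonincreasing density $X$. Define
\[
Y=V_\eta\,G(US),\qquad c_n=\lceil t_n^{\eta}\,Y_n\rceil ,
\]
where the $Y_n$ are independent copies of $Y$. By (\ref{mellin}), $T^\eta Y$ has the law of $\xi$. If $q_t$ is the law of $t^\eta Y$, then $\bar q_t$ is consequently the law of $t^\eta\xi$, and $\KL(q_t\d\bar q_t)=\KL(Y\d\xi)$.

Consider the Markov kernel that sends $x$ to a uniform point $y$ of $[G(x),G(x-)]$, or to $G(x)$ if this interval is degenerate. By the probability integral transform, it maps the measure $x^{-1}P(S\in dx)$ to Lebesgue measure on $(0,G(0+))$, with $X(y)=x$ almost everywhere. It therefore maps the law of $S$ to that of $\xi$, and $X(\xi)$ has the law of $S$. Since $US$ has a density, the kernel maps its law to that of $G(US)$. Mixing these two cases with weights $\gamma$ and $\eta$, it maps the law of $V_\gamma S$ to that of $Y$. Data processing gives $\KL(Y\d\xi)\le C$. If $C<\infty$, then $Y$ has a density, and Lemma~\ref{upper} gives $D_N\le CN$.

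It remains to check the cluster sizes. Label $k$ has expected count $\mu_k=N\int_{(k-1)/N^\eta}^{k/N^\eta}X(y)\,dy$, and $c_J$ has the law of $\lceil N^\eta\xi\rceil$. As $X$ is continuous almost everywhere, $\mu_{c_J}/N^\gamma\Rightarrow X(\xi)$, which has the law of $S$. Given $J$ and $c_J$, the variable $S_N-1$ is a sum of independent indicators with mean within one of $\mu_{c_J}$. Chebyshev's inequality gives $S_N/N^\gamma\Rightarrow S$.

\subsection{An Optimal Prior for Bounded Clusters}

We use a Poisson embedding, a device applied to microclustering by \citet{DiB21}. Put $s_M=P(S=M)$, $h_M=s_M/M$ and $r_M=\sum_{j\ge M}h_j=P(\lceil US\rceil=M)$. Since $C<\infty$, we have $h_M>0$ whenever $r_M>0$, and we consider only such $M$. Let $\kappa_M=r_{M+1}/h_M$, so that $1+\kappa_M=r_M/h_M$.

Clusters are born at the points of a Poisson process of rate $r_1$ on $(0,\infty)$. They evolve independently, and a cluster of size $M$ at time $t$ gains a member at rate $\kappa_M/t$. Observations are numbered in order of arrival.

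The arrival time of a cluster's $(M+1)$th member is that of its $M$th member multiplied by $e^{E/\kappa_M}$, with $E$ standard exponential, or is infinite if $\kappa_M=0$. We have $\E e^{-E/\kappa_M}=r_{M+1}/r_M$. By induction, the arrivals of $M$th members form a Poisson process of rate $r_M$. The total number $\mathcal N(t)$ of arrivals by time $t$ thus has mean $t$. The numbers of clusters of each size $M$ at time $t$ are independent Poisson variables with means $th_M$. The law of large numbers gives $\mathcal N(t)/t\to1$ in probability, and then $H_{M,N}/N\to h_M$ in probability. Hence $S_N\Rightarrow S$.

Fix $\epsilon>0$ and $\tau=(1+\epsilon)N$. The cluster histories up to time $\tau$ form a Poisson process on sequences $x_1<\cdots<x_M\le\tau$. Writing $x_{M+1}=\tau$, its intensity is
\[
r_1\prod_{j<M}\frac{\kappa_j}{x_{j+1}}\prod_{j\le M}\Bigl(\frac{x_j}{x_{j+1}}\Bigr)^{\kappa_j}.
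\]
Compare it with the Poisson process of intensity $\tau h_MM!/\tau^M$. In this reference process the cluster counts have the same law, but all arrival times are independent and uniform on $(0,\tau)$. The logarithm of the ratio of the two intensities is
\[
\sum_{j\le M}\Bigl\{\log\frac{r_j}{s_j}+\Bigl(j-\frac{r_j}{h_j}\Bigr)\log\frac{x_{j+1}}{x_j}\Bigr\}.
\]
The two intensities have equal total mass, so the divergence between the processes is the integral of this expression against the first. The mean number of clusters of size at least $j$ is $\tau r_j$. The mean sum of $\log(x_{j+1}/x_j)$ over those clusters is $\int_0^\tau th_j\,dt/t=\tau h_j$. The divergence is therefore
\[
\tau\sum_j\bigl\{r_j\log(r_j/s_j)+s_j-r_j\bigr\}=\tau C ,
\]
where each of the three series converges absolutely.

The event $A=\{\mathcal N(\tau)\ge N\}$ has the same probability under both processes. Given $A$, the reference partition of the first $N$ arrivals is exchangeable. By the chain rule, $P(A)$ times the divergence between the two conditional laws is at most $\tau C$. Convexity of $D_N$ gives
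\[
D_N\le(1+\epsilon)NC+P(A^c)\log N! .
\]
Finally, $\E e^{-z\mathcal N(\tau)}=\exp\{-\tau\sum_Mh_M(1-e^{-zM})\}$, and the sum is asymptotic to $z$ as $z\downarrow0$. Markov's inequality with a small fixed $z$ shows that $P(A^c)$ is exponentially small in $N$. Since $\epsilon$ is arbitrary, $\limsup D_N/N\le C$.\qed

\section{Proof of Theorem~\ref{thm4}}

Let $\tau_k$ be the index of the observation that starts cluster $k$. The gaps $\tau_{k+1}-\tau_k$ are independent geometric variables with means $1+k/\theta$ and variances $O(k^2)$. Apply Kolmogorov's maximal inequality for $k\le\lceil2\sqrt{\theta N}\rceil$. Outside an event of probability $O(N^{-1/4})$,
\begin{equation}\label{good}
K_n^2=2\theta n+O(N^{7/8})\qquad\text{uniformly for }n\le N.
\end{equation}
Condition on birth times satisfying (\ref{good}), and write $K=K_N$. The labels are then independent: $c_n=K_n$ at a birth, and otherwise $c_n$ is uniform on $[K_n]$.

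It follows that $c_J/K\Rightarrow\sqrt T\,U$, which has density $2(1-y)$ on $(0,1)$. For fixed $\epsilon>0$ and uniformly in $k\ge\epsilon K$, the mean size of cluster $k$ is
\[
\sum_{\tau_k<n\le N}\frac1{K_n}+O(\log N)=\frac{K-k}\theta+o(\sqrt N),
\]
and its variance is at most its mean. Thus $S_N/\sqrt N\Rightarrow\sqrt{2/\theta}\,W$, with $W=1-\sqrt T\,U$ of density $2w$. By (\ref{mellin}), $V_{1/2}W$ is uniform. Theorem~\ref{thm3} then gives the lower bound
\[
\KL(U\d W)=-\int_0^1\log(2w)\,dw=1-\log2
\]
for every prior with this limit.

For the upper bound, compare the conditional labels with independent draws from
\[
p_k=\frac{2(K+1-k)}{K(K+1)},\qquad 1\le k\le K.
\]
Each observation contributes at most $-\log\min_kp_k=O(\log N)$ to the divergence. Births and observations with $n\le N^{9/10}$ therefore contribute $o(N)$ in total. Any other observation, with $j=K_n$, contributes
\[
\log\frac{K+1}{2j}-\frac1j\sum_{k\le j}\log\Bigl(1-\frac{k-1}K\Bigr)\le\frac1K+\Psi(j/K),
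\]
where
\[
\Psi(x)=-\log(2x)-\frac1x\int_0^x\log(1-y)\,dy .
\]
The second term of $\Psi$ extends continuously to $[0,1]$, and (\ref{good}) gives $j/K=(1+o(1))\sqrt{n/N}$ uniformly for these observations. The total divergence, divided by $N$, is therefore at most
\[
\int_0^1\Psi(\sqrt t)\,dt+o(1)=\Bigl(\frac12-\log2\Bigr)+\frac12+o(1).
\]
By convexity, $D_N$ is at most the average over birth times of the conditional distance from exchangeability. Birth times that violate (\ref{good}) contribute $O(N^{-1/4}\log N!)=o(N)$. Hence $\limsup D_N/N\le1-\log2$.\qed

\end{document}
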